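# The Price of an Unknown Final Time in Evasion from a Sensing-Limited Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pursuer with a limited-range sensor moves along a known straight line. An Evader with speed ratio $\mu<1$ wants to be far from it at a final time that the Evader is not told. We determine exactly what fraction of the known-time optimal distance the Evader can guarantee for all final times at once, in the worst case over the initial states from which capture is avoidable. This fraction lies in $[1/\sqrt2,\,4/5)$ and tends to $1/\sqrt2$ as $\mu\to0$. We also determine it when the Evader must secure a fraction $\sigma$ of the Nash value. It is then asymptotic to $2/\ln\frac1{1-\sigma\mu}$ as $\sigma\mu\to1$. Randomization improves none of these values. The case $\sigma=1$ answers, in this worst-case sense, a question of Maity, Von Moll, Shishika and Dorothy on how to play once the equilibrium final time has passed.

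## I. Introduction

A pursuer that senses intermittently chooses when to look, and its opponent may not know that choice. Maity et al. [1] studied one interval between two long-range measurements. The Pursuer ($P$) moves in a straight line, while the Evader ($E$) avoids $P$'s short-range sensor and maximizes its distance at the final time $T$. They derived the best response to every announced $T$, and a Nash equilibrium for the game in which $P$ selects $T$.

The best responses to two nearby final times can be very different: $E$ flees in one case and passes behind $P$ in the other. The last remark of [1] observes that the equilibrium policy can therefore cause significant regret. It leaves open what $E$ should do if the game outlasts the equilibrium time $T_{\rm NE}$. We measure regret by the ratio of the achieved distance to the best-response distance, and solve two problems, both in the worst case over $T$ and over initial states outside the no-escape zone:

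1. **Unknown Final Time:** What ratio can $E$ guarantee?
2. **Security versus Regret:** What ratio remains possible if $E$ must also secure a prescribed fraction of the Nash value?

Theorem 1 answers both by one scalar equation, with a matching strategy and impossibility bound. The table shows some consequences, with rounded numerical values for illustration.

| Evader's strategy | Worst-case ratio | At $\mu=1/2$ |
|---|---|---|
| Constant equilibrium heading of [1] | $\sqrt{(1-\mu)/2}$ | $0.50$ |
| Best equilibrium strategy | $\sim 2/\ln\frac{1}{1-\mu}$ as $\mu\to1$ | $0.59$ |
| Best strategy | in $[1/\sqrt2,\ 4/5)$ | $0.76$ |

Thus the regret noticed in [1] affects every equilibrium strategy as the speeds become equal, although a non-equilibrium strategy always keeps a constant ratio.

The closest prior work is [1], from which we take the model and the maneuver of riding a circle around $P$. The maneuver also appears in the minimum-time problem of [2]. Ref. [3] describes a similar dilemma in a linear-quadratic game. These works do not derive optimal regret guarantees. Random termination with a known distribution is studied in [4], and unknown horizons in online learning in [5]. Our criterion is the usual competitive ratio [6]. Our impossibility proof adapts the classical derivation of a Hardy inequality from a positive solution of the Jacobi equation (cf. [7]). Related certificates and convex relaxations for collision avoidance appear in [8], [9].

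## II. Problem Formulation

Let $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf e=\mathbf n(0)$. As in [1], $P$ has velocity $\mathbf e$ and capture radius $1$. A *trajectory* $\mathbf x=(x,y)$ in the Pursuer-fixed frame is a solution on $[0,\infty)$ of
$$\dot{\mathbf x}=\mathbf u-\mathbf e,\qquad \|\mathbf u\|\le\mu,\qquad 0<\mu<1. \tag{1}$$
It is *admissible* if $\|\mathbf x(t)\|\ge1$ for all $t$. Our optimal strategies use full speed, $\mathbf u=\mu\mathbf n(\psi)$, as required in [1]. We call $\psi$ the *heading*. Writing $\mathbf x=r\mathbf n(\theta)$, with *bearing* $\theta$, we have
$$\dot r=\mu\cos(\psi-\theta)-\cos\theta,\qquad r\dot\theta=\mu\sin(\psi-\theta)+\sin\theta. \tag{2}$$

By symmetry, let $\mathbf x_0=r_0\mathbf n(\theta_0)$ with $\theta_0\in[0,\pi]$. Put $\alpha=\cos^{-1}\mu$ and
$$m(\mathbf x_0)=\begin{cases}\mathbf x_0\cdot\mathbf n(\alpha),&\theta_0\le\alpha,\\ r_0,&\theta_0>\alpha.\end{cases}$$
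We call $\mathbf x_0$ *safe* if $m(\mathbf x_0)\ge1$. These are the states with $r_0\ge1$ outside the no-escape zone of [1].

Let $d^*(T,\mathbf x_0)$ be the largest value of $\|\mathbf x(T)\|$ subject to $\|\mathbf x\|\ge1$ on $[0,T]$. For safe $\mathbf x_0$, it is shown in [1] that the zero-sum game in which $P$ picks $T$ has value $m(\mathbf x_0)=\min_T d^*(T,\mathbf x_0)$. The constant heading $\alpha$ and its time of closest approach $T_{\rm NE}$ form an equilibrium.

For $\sigma\in[0,1]$, an admissible trajectory is *$\sigma$-secure* if $\|\mathbf x(t)\|\ge\sigma m(\mathbf x_0)$ for all $t$. The $1$-secure trajectories are exactly $E$'s pure equilibrium strategies.

We assume that $E$ learns $T$ only when the game ends. Until then it learns only that the game continues, so every deterministic policy amounts to a single trajectory. We seek
$$C(\mu,\sigma)=\inf_{\mathbf x_0\text{ safe}}\ \sup_{\mathbf x\ \sigma\text{-secure}}\ \inf_{T\ge0}\ \frac{\|\mathbf x(T)\|}{d^*(T,\mathbf x_0)}. \tag{3}$$
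The innermost infimum is the *ratio* of the trajectory.

**Lemma 1.** For every random trajectory $\mathbf x$ from $\mathbf x_0$, there is a deterministic trajectory $\bar{\mathbf x}$ from $\mathbf x_0$ with $\|\bar{\mathbf x}(t)\|^2=\mathbb E\|\mathbf x(t)\|^2$ for all $t$.

*Proof:* Set $\bar x=\mathbb Ex$ and $\bar y=(\mathbb E\|\mathbf x-\bar x\mathbf e\|^2)^{1/2}$. This gives the required initial state and norm. For $s<t$, orthogonality and the triangle inequality in $L^2$ give
$$\|\bar{\mathbf x}(t)-\bar{\mathbf x}(s)+(t-s)\mathbf e\|^2\le\mathbb E\|\mathbf x(t)-\mathbf x(s)+(t-s)\mathbf e\|^2\le\mu^2(t-s)^2.$$
Hence $\bar{\mathbf x}$ satisfies (1). ∎

Consequently, (3) is unchanged if $E$ may randomize and distance is measured by its mean or its root mean square.

## III. Some Geometric Identities

For $\psi\in[\alpha,\pi]$, write the relative velocity as
$$\mu\mathbf n(\psi)-\mathbf e=v(\psi)\,\mathbf n\big(\gamma(\psi)+\tfrac\pi2\big),\qquad v^2=1+\mu^2-2\mu\cos\psi.$$
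Direct computation gives
$$\begin{gathered}
\cos\gamma=v'=\frac{\mu\sin\psi}{v},\qquad \sin\gamma=\frac{1-\mu\cos\psi}{v},\qquad \gamma'=\frac{\mu(\mu-\cos\psi)}{v^2},\\
\cos(\psi-\gamma)=\frac{\sin\psi}{v},\qquad \sin(\psi-\gamma)=\frac{\mu-\cos\psi}{v}.
\end{gathered}\tag{4}$$
Thus $\gamma$ increases from $\alpha$ to $\pi/2$. When $E$ rides a circle of fixed radius centered at $P$, it has heading $\psi$ at bearing $\gamma(\psi)$. For $\psi<\pi$, define the increasing functions
$$A(\psi)=\int_\alpha^\psi\frac{\gamma'}{v},\qquad G(\psi)=\tan(\psi-\gamma)=\frac{\mu-\cos\psi}{\sin\psi}.$$

Suppose $E$ leaves a point $\mathbf p$ at time $\tau$ with constant heading $\psi$. Let
$$h=\mathbf p\cdot\mathbf n(\gamma),\qquad \ell=-\mathbf p\cdot\mathbf n(\gamma+\tfrac\pi2),\qquad b=\tau+\frac{\ell}{v}-hA. \tag{5}$$
If $h,\ell>0$, then $E$ touches the circle of radius $h$ at time $\tau+\ell/v$. If it then rides this circle, its heading equals $\tilde\psi$ at time $b+hA(\tilde\psi)$.

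Now let $\tau$ and $\mathbf p$ depend on $\psi$, with $\mathbf p'=\tau'(\mu\mathbf n(\psi)-\mathbf e)$. Then $\ell'=-\tau'v+h\gamma'$, and for $\psi>\alpha$,
$$h'=-\ell\gamma',\qquad b'=-\frac{\ell v'}{v^2}-h'A=Kh',\qquad K=\frac1{vG}-A. \tag{6}$$
The function $K$ is decreasing.

Finally, suppose the angle between $\mathbf x_0-T\mathbf e$ and $\mathbf n(\psi)$ is at most $\delta\le\pi$. Projecting onto their bisector shows that the constant heading $\psi$ gives
$$\|\mathbf x(T)\|\ge\cos\tfrac\delta2\,\big(\|\mathbf x_0-T\mathbf e\|+\mu T\big)\ge\cos\tfrac\delta2\;d^*(T,\mathbf x_0). \tag{7}$$
The first inequality is an equality if the angle is $\delta$ and $\|\mathbf x_0-T\mathbf e\|=\mu T$.

## IV. Optimal Control Analysis

Maximizing distance is a nonconvex problem, so necessary conditions alone cannot give an impossibility bound. The next lemma provides a global certificate. After normalization, its measure $\nu$ is a distribution of final times to which the given trajectory is a best response.

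**Lemma 2.** Let $\mathbf x$ be a full-speed trajectory with $y(0)\ge0$ and a Lipschitz, nondecreasing heading $\psi:[0,T]\to(0,\pi)$. Suppose that

- $\dot\psi=0$ outside a closed set $J\subset[0,T]$ on which $r>0$ and $0<\psi-\theta<\pi$;
- $\mathbf x(T)$ is a positive multiple of $\mathbf n(\psi(T))$.

Then there is a finite measure $\nu=\delta_T+g\,dt$, with $g\ge0$ vanishing outside $J$, such that every trajectory $\tilde{\mathbf x}$ from the same initial state satisfies
$$\int\|\tilde{\mathbf x}\|^2d\nu\le\int\|\mathbf x\|^2d\nu.$$
In particular, if $\|\tilde{\mathbf x}\|\ge\|\mathbf x\|$ on $J$, then $\|\tilde{\mathbf x}(T)\|\le\|\mathbf x(T)\|$.

*Proof:* Define $a>0$ and $g\ge0$ by $a(T)=r(T)/\mu$ and
$$\dot a=-a\dot\psi\cot(\psi-\theta),\qquad g=\frac{\mu a\dot\psi}{r\sin(\psi-\theta)},$$
with both right-hand sides zero outside $J$. Resolving along $\mathbf n(\psi)$ and $\mathbf n(\psi+\pi/2)$ gives $\frac d{dt}(a\mathbf u)=-g\mathbf x$. Therefore
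$$a(t)\mathbf u(t)=\int_{[t,T]}\mathbf x\,d\nu. \tag{8}$$
Let $\mathbf z=\tilde{\mathbf x}-\mathbf x$. The speed bound gives $2\mathbf u\cdot\dot{\mathbf z}\le-\|\dot{\mathbf z}\|^2$. By (8) and Fubini's theorem,
$$2\int\mathbf x\cdot\mathbf z\,d\nu=2\int_0^Ta\,\mathbf u\cdot\dot{\mathbf z}\,dt\le-\int_0^Ta\|\dot{\mathbf z}\|^2dt.$$
Since $\dot y=\mu\sin\psi>0$ and $y(0)\ge0$, Cauchy–Schwarz gives $\|\mathbf z(t)\|^2\le y(t)\int_0^t\|\dot{\mathbf z}\|^2/\dot y$. The second coordinate of (8) now yields
$$\int\|\mathbf z\|^2d\nu\le\int_0^T\frac{\|\dot{\mathbf z}(t)\|^2}{\dot y(t)}\Big(\int_{[t,T]}y\,d\nu\Big)dt=\int_0^Ta\|\dot{\mathbf z}\|^2dt.$$
Adding the last two displays proves the claim. ∎

The worst initial states will be the distant head-on states $d\mathbf e$. Dividing length and time by $d\ge1/\mu$ moves the initial state to $\mathbf e$ and makes the capture radius $k=1/d\in(0,\mu]$. Let $D_k(T)=k\,d^*(T/k,\mathbf e/k)$ be the rescaled optimal distance. Then $D_k\le D$, where
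$$D(t)=|1-t|+\mu t=\max\{D_-(t),D_+(t)\},$$
$$D_-(t)=1-(1-\mu)t,\qquad D_+(t)=(1+\mu)t-1.$$

Define the tangent heading $\chi_k\in[\alpha,\pi)$ by $\cos\gamma(\chi_k)=k$. Let $b^\circ(k)$ be the value of $b$ in (5) for $(\tau,\mathbf p,\psi)=(0,\mathbf e,\chi_k)$. Define $U$ by
$$U(s)=1\quad(s\le0),\qquad U\Big(A+\frac Gv\Big)=\sqrt{1+G^2}=\frac{v}{\sin\psi}\quad(\alpha\le\psi<\pi).$$
Since $(A+G/v)'=G'/v>0$ and $G\to\infty$ as $\psi\to\pi$, this defines a continuous nondecreasing function on $\mathbb R$.

The next lemma restates the head-on solution of [1], with two consequences that we need.

**Lemma 3.** For $0<k\le\mu$, we have $D_k(T)=D_-(T)$ if $T\le1$, and
$$D_k(T)=kU\Big(\frac{T-b^\circ(k)}k\Big)\quad\text{if }T\ge1. \tag{9}$$
For $T=b^\circ(k)+k(A+G/v)(\psi)$ with $\psi\ge\chi_k$, an optimal trajectory starts with heading $\chi_k$, rides the circle of radius $k$, and exits with heading $\psi$. The right-hand side of (9) is at most $D(T)$ for every $T\ge0$. Moreover, $D_k\to D$ pointwise as $k\to0$.

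*Proof:* See Appendix A. ∎

## V. Trajectories for an Unknown Final Time

We first work from the initial state $\mathbf e$ and try to maintain $\|\mathbf x\|\ge\max\{k,cD\}$. Fix $k\in[0,\mu]$ and $0<c<\bar c$, where $\bar c=\cos(\alpha/2)=\sqrt{(1+\mu)/2}$. Set
$$\kappa=c(1-\mu),\qquad \psi_1=2\cos^{-1}c,\qquad \psi_2=\cos^{-1}\big(\mu-c(1+\mu)\big),\qquad \gamma_2=\gamma(\psi_2).$$
Both $\psi_1$ and $\psi_2$ lie in $(\alpha,\pi)$.

### A. Phase I: Entering and Riding a Shrinking Circle

$E$ holds the heading $\psi_1$ until $t_1=1/(1+\mu)$. By (7), it satisfies $r\ge cD_-$, with equality at time $t_1$ and bearing $\theta_1=\cos^{-1}c$.

It then maintains $r=cD_-(t)$, that is, $\dot r=-\kappa$. By (2), this is achieved by the heading
$$\Psi(\theta)=\theta+\cos^{-1}\frac{\cos\theta-\kappa}{\mu}.$$
Along this arc,
$$r=cD_-(t_1)\exp(-\kappa I(\theta)),\qquad I(\theta)=\int_{\theta_1}^{\theta}\frac{d\xi}{\sin\xi+\sqrt{\mu^2-(\cos\xi-\kappa)^2}}. \tag{10}$$
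We have $\Psi(\theta_1)=\psi_1$ and $\Psi'\ge1$. Hence the heading passes through every value in $[\psi_1,\pi)$, with $0<\Psi-\theta<\pi$ throughout.

### B. Phase II: Transferring to a Fixed Circle

For $\psi\in[\alpha,\psi_2]$, define a departure time and point as follows. If $\psi\le\psi_1$, take $(\tau,\mathbf p)=(0,\mathbf e)$. Otherwise, take the time and point in Phase I at which the heading equals $\psi$. Define $h(\psi)$, $\ell(\psi)$ and $b(\psi)$ by (5).

At departure, $h=r^2\dot\theta/v>0$ and $\ell=-r\dot r/v>0$. At $\psi_1$ the departure point jumps along its own ray, so $h$ and $b$ are continuous there. By (6), $h$ decreases strictly from $h(\alpha)=\mu$ to $k_0:=h(\psi_2)>0$. Put
$$\hat k=\max\{k,k_0\},\qquad \eta_k=h^{-1}(\hat k).$$
$E$ follows Phase I until time $\tau(\eta_k)$, which may be zero. It then holds the heading $\eta_k$ until it touches the circle of radius $\hat k$.

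### C. Phase III: Riding and Exiting the Fixed Circle

$E$ rides this circle until its heading is $\psi_2$, and keeps that heading forever. The ride has zero length if $k\le k_0$. The exit occurs at $\hat k\,\mathbf n(\gamma_2)$ at time
$$t_e=b(\eta_k)+\hat kA(\psi_2).$$

Denote the whole trajectory by $\mathbf X_{c,k}$. It has the following properties.

- Its heading is continuous and nondecreasing, and is Lipschitz if $k<\mu$.
- Its bearing increases strictly.
- Its distance is nonincreasing until $t_e$, where it equals $\hat k$, and increases afterwards.
- It depends continuously on $(c,k)$, locally uniformly in time, because $h$ is jointly continuous in $(c,\psi)$ and strictly monotone in $\psi$.

Define the continuous function
$$F(c,k)=\mathbf X_{c,k}(t_e)\cdot\mathbf n(\psi_2)-cD_+(t_e)=\frac{\hat k\sin\psi_2}{v(\psi_2)}-c\big((1+\mu)t_e-1\big). \tag{11}$$

**Lemma 4.** We have $\|\mathbf X_{c,k}\|\ge cD_-$ on $[0,1]$. If $F(c,k)\ge0$, then $\|\mathbf X_{c,k}\|\ge\max\{k,cD\}$ on $[0,\infty)$.

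*Proof:* The first bound holds in Phase I by construction. If $\eta_k\le\psi_1$, it holds in Phase II by (7). Otherwise, the distance in Phase II is a convex function of time that starts tangent to $cD_-$, and the bound again follows. After Phase II, the distance never falls below its value at the end of that phase, whereas $D_-$ decreases.

Next, let $f=\mathbf X_{c,k}\cdot\mathbf n(\psi_2)-cD_+$. The choice of $\psi_2$ gives
$$f(0)=\mu(1-c),\qquad \dot f=-\mu\big(1-\cos(\psi_2-\psi(t))\big). \tag{12}$$
Thus $f$ is nonincreasing and equals $F(c,k)$ from $t_e$ onwards. If $F(c,k)\ge0$, then $\|\mathbf X_{c,k}\|\ge cD_+$ at all times. ∎

### D. Full Solution

Two final times already limit what $E$ can achieve.

**Lemma 5.** If a trajectory from $\mathbf e$ satisfies $\|\mathbf x\|\ge cD$ for some $c>0$, then $c<4/5$ and $2c^2-1\le(\sqrt2-1)\mu$.

*Proof:* We may assume $c\ge1/\sqrt2$. Put $s=\mu t_1=1-t_1$. Then $\mathbf x(t_1)=s(\mathbf q+\mathbf e)$ for some $\|\mathbf q\|\le1$, and $D(t_1)=2s$. Hence $\|\mathbf q+\mathbf e\|\ge2c$, and the parallelogram law gives $\|\mathbf q-\mathbf e\|\le2\sqrt{1-c^2}$. At time $t_1+2s$,
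$$2sc(1+\mu)\le\|\mathbf x(t_1+2s)\|\le s\|\mathbf q-\mathbf e\|+2s\mu.$$
Therefore $c-\sqrt{1-c^2}\le\mu(1-c)$. Since $\mu<1$, this forces $c<4/5$. Multiplying by $c+\sqrt{1-c^2}\le\sqrt2$ gives $2c^2-1\le\sqrt2\,\mu(1-c)\le(\sqrt2-1)\mu$. ∎

**Proposition 1.** For each $k\in[0,\mu]$, the equation $F(c,k)=0$ has a unique root $c^*(k)$ in $(0,\bar c)$. It is the largest $c$ for which some trajectory from $\mathbf e$ satisfies $\|\mathbf x\|\ge\max\{k,cD\}$ at all times.

*Proof:* As $c\to0$, we have $\psi_2\to\alpha$, Phase I is absent, and $t_e$ stays bounded. Hence $F\to\mu$ by (12). For $c$ near $\bar c$, Lemmas 4 and 5 force $F<0$, because $2\bar c^2-1=\mu$. A root therefore exists.

Let $c$ be any root and write $\mathbf X=\mathbf X_{c,k}$. By Lemma 4, $\mathbf X$ satisfies the required bound. At the time
$$T^*=t_e+\hat k\,G(\psi_2)/v(\psi_2), \tag{13}$$
$\mathbf X$ is a positive multiple of $\mathbf n(\psi_2)$. Since $f(T^*)=0$, we have $\|\mathbf X(T^*)\|=cD_+(T^*)$.

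Suppose a trajectory from $\mathbf e$ satisfies $\|\mathbf x\|\ge\max\{k,c'D\}$ with $c'>c$. Then $\|\mathbf x(T^*)\|>\|\mathbf X(T^*)\|$. Wherever $\mathbf X$ turns, its distance is $cD_-$ or $k$, and so is at most $\|\mathbf x\|$. For $k<\mu$, we have $0<\psi-\theta<\pi$ on both closed riding arcs, and Lemma 2 gives a contradiction. For $k=\mu$, we have $\eta_k=\alpha=\chi_k$, so Lemma 3 gives $\|\mathbf X(T^*)\|=D_\mu(T^*)$, again a contradiction.

Every root is thus the largest feasible constant, which also proves uniqueness. ∎

When $E$ starts close to $P$, the capture radius may obstruct the optimal trajectory. It also obstructs the Evader who knows $T$. The next lemma shows that the second effect compensates for the first.

**Lemma 6.** If $F(c,k_1)\ge0$, then $\|\mathbf X_{c,k}\|\ge cD_k$ at all times for every positive $k\in[k_1,\mu]$.

*Proof:* See Appendix B. ∎

**Theorem 1.** For all $\mu\in(0,1)$ and $\sigma\in[0,1]$,
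$$C(\mu,\sigma)=c^*(\sigma\mu).$$
From every safe state, some full-speed $\sigma$-secure trajectory has at least this ratio.

*Proof:* Write $c=c^*(\sigma\mu)$.

*Impossibility.* Suppose $c<c'<C(\mu,\sigma)$. For each $d\ge1/\mu$, take a $\sigma$-secure trajectory from $d\mathbf e$ with ratio at least $c'$. Since $m(d\mathbf e)=\mu d$, its rescaling satisfies $\|\mathbf x\|\ge\max\{\sigma\mu,c'D_{1/d}\}$. Let $d\to\infty$. By the Arzelà–Ascoli theorem and Lemma 3, a subsequence converges to a trajectory with $\|\mathbf x\|\ge\max\{\sigma\mu,c'D\}$. This contradicts Proposition 1.

*Head-on states.* For $d\ge1/\mu$, define
$$\mathbf N_d(t)=d\,\mathbf X_{c,k(d)}(t/d),\qquad k(d)=\max\{\sigma\mu,1/d\}.$$
Then $\|\mathbf N_d\|\ge\max\{1,\sigma\mu d\}$. Its ratio is at least $c$, by Lemma 4 if $1/d\le\sigma\mu$ and by Lemma 6 otherwise.

*Safe states with $\theta_0<\gamma_2$.* Let $R(d)$ be the distance at which $\mathbf N_d$ has bearing $\theta_0$. This is continuous in $d$, and $R(d)\ge dk_0\to\infty$. Until bearing $\gamma_2$, the trajectory $\mathbf N_{1/\mu}$ follows the line $\mathbf x\cdot\mathbf n(\alpha)=1$ and then the unit circle. This is the curve $m=1$, so $R(1/\mu)\le r_0$. Hence $\mathbf x_0=\mathbf N_d(s)$ for some $d$ and $s$.

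Let $E$ follow the remainder of $\mathbf N_d$. Any trajectory from $\mathbf x_0$ can be appended to $\mathbf N_d|_{[0,s]}$, so
$$\|\mathbf N_d(s+T)\|\ge c\,d^*(s+T,d\mathbf e)\ge c\,d^*(T,\mathbf x_0).$$
For security, it suffices to show $m(\mathbf x_0)\le\mu d$. The quantity $\mathbf x\cdot\mathbf n(\alpha)$ is nonincreasing along every trajectory, which settles the case $\theta_0\le\alpha$. It also shows that $\|\mathbf N_d\|\le\mu d$ at bearing $\alpha$. The distance does not increase before bearing $\gamma_2$, which settles the case $\theta_0>\alpha$.

*Safe states with $\theta_0\ge\gamma_2$.* Let $E$ hold the heading $\psi_2$. Since $\mathbf x_0\cdot\mathbf n(\gamma_2+\pi/2)\ge0$, its distance never decreases, and the trajectory is $1$-secure.

The bearing of $\mathbf x_0-T\mathbf e$ lies in $[\gamma_2,\pi]$. Its angle with $\mathbf n(\psi_2)$ is therefore at most $\max\{\pi-\psi_2,\psi_2-\gamma_2\}$. Using (4) and $c<4/5$,
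$$\cos(\pi-\psi_2)=c-\mu(1-c)\ge2c^2-1,$$
$$\cos(\psi_2-\gamma_2)=\sqrt{\frac{(1-c)(1-\mu+c+\mu c)}{1-\mu+2\mu c}}\ge\sqrt{1-c}\ge2c^2-1.$$
Since $\cos\psi_1=2c^2-1$, both angles are at most $\psi_1$. By (7), the ratio is at least $c$. ∎

**Corollary 1.** For every $\mu\in(0,1)$,
$$\frac12\le C(\mu,0)^2\le\frac{1+(\sqrt2-1)\mu}{2},\qquad C(\mu,0)<\frac45.$$
With $\theta_2=\Psi^{-1}(\psi_2)$, the number $C(\mu,0)$ is the unique $c\in[1/\sqrt2,\bar c)$ satisfying
$$\cos(\psi_2-\theta_2)=\frac{1+\mu}{1-\mu}\Big(\exp\big(\kappa I(\theta_2)\big)-1\Big). \tag{14}$$

*Proof:* By (7), the heading $\pi/2$ from $\mathbf e$ gives $\|\mathbf x\|\ge D/\sqrt2$. The bounds follow from Proposition 1, Lemma 5 and Theorem 1.

For $c\ge1/\sqrt2$, we have $\psi_1\le\pi/2<\psi_2$. Thus $\mathbf X_{c,0}$ stops turning at bearing $\theta_2$, at some time $t_2$ and distance $r_2$. By (12),
$$F(c,0)=r_2\cos(\psi_2-\theta_2)-c(1+\mu)(t_2-t_1).$$
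By (10), $t_2-t_1=r_2(\exp(\kappa I(\theta_2))-1)/\kappa$. Substitution gives (14). ∎

**Remark 1.** The payoff in [1] is the squared distance. By Corollary 1, $E$ can always obtain half of the optimal payoff without knowing $T$, and no larger fraction works for all $\mu$. Also, an admissible trajectory with ratio $c$ is automatically $c$-secure. Hence $C(\mu,\sigma)=C(\mu,0)$ whenever $\sigma\le C(\mu,0)$.

## VI. Regret of Nash Equilibrium Strategies

Moderate security therefore costs nothing. We now quantify the cost of securing all, or nearly all, of the Nash value.

**Theorem 2.** If $\sigma=1$ or $\sigma\mu\ge4/5$, then
$$C(\mu,\sigma)=\min_{T\ge1}\frac{D_{\sigma\mu}(T)}{D_+(T)}. \tag{15}$$
In particular,
$$C(\mu,1)=\min_{s\ge0}\frac{U(s)}{1+(1+\mu)s}.$$
As $\sigma\mu\to1$,
$$C(\mu,\sigma)=\frac{2+o(1)}{\ln\frac1{1-\sigma\mu}}.$$

*Proof:* See Appendix C. ∎

For $\sigma=1$ and $\theta_0\le\alpha$, the strategy in the proof of Theorem 1 takes a simple form:

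1. Hold the heading $\cos^{-1}\mu$ until $T_{\rm NE}$, as in [1].
2. If the game continues, ride the circle of radius $m(\mathbf x_0)$ around $P$.
3. Leave this circle when the heading reaches $\cos^{-1}\big(\mu-(1+\mu)C(\mu,1)\big)$, and keep that heading.

The circle in the second step has the Nash value as its radius, so $E$ rides it even when far outside the sensor's range. This strategy is itself an equilibrium strategy. No pure or mixed equilibrium strategy has a better guarantee that is uniform over initial states. In this sense, it answers the question in [1].

**Remark 2.** Keeping the heading $\alpha$ forever has worst-case ratio exactly $\sin(\alpha/2)=\sqrt{(1-\mu)/2}$. The lower bound is (7) with $\delta=\pi-\alpha$. From $\mathbf e$, the first inequality in (7) is an equality at $T=1/(1-\mu)$. Since $D_k\to D$, distant head-on states approach the bound. The continuation above thus improves the guarantee by an unbounded factor as $\mu\to1$.

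## VII. Conclusion

For a Pursuer on a known straight course, we found the exact worst-case loss caused by hiding the final time, for every speed ratio $\mu\in(0,1)$ and every level of security. The Evader can always retain $1/\sqrt2$ of the best-response distance. If it insists on the full Nash value, its best guarantee tends to zero at an inverse logarithmic rate as the speeds become equal.

The constants are sharp in the limit of distant head-on states. We have not determined the best ratio from each individual initial state, which can be larger, and we have not treated a Pursuer that turns.

## Appendix

### A. Proof of Lemma 3

On $[0,1]$, the heading $0$ keeps the distance equal to $D_-=D\ge\mu\ge k$. It is therefore optimal for $T\le1$.

The trajectory described in the lemma exits at time $b^\circ(k)+kA(\psi)$. After a further time $kG/v$, it is at
$$k\mathbf n(\gamma)+kG\,\mathbf n(\gamma+\tfrac\pi2)=k\sqrt{1+G^2}\,\mathbf n(\psi).$$
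For $\psi=\chi_k$, (4) shows that the total time is $(\sin\gamma+kG)/v=1$ and the distance is $\mu$. As $\psi$ ranges over $[\chi_k,\pi)$, the total time therefore ranges over $[1,\infty)$.

If $k<\mu$, then $\chi_k>\alpha$, and Lemma 2 applies with $J$ equal to the riding interval. This proves (9). For $k=\mu$, the trajectory is still feasible. The matching upper bound follows from $D_\mu\le D_k$ by letting $k\uparrow\mu$.

For $T\ge1$, the right-hand side of (9) is $D_k(T)\le D(T)$. For $T\le1$, monotonicity of $U$ bounds it by $\mu\le D(T)$.

Finally, each constant heading $\pi-\varepsilon$ avoids the origin, and so is feasible for all small $k$. For $T>1$, its final distance tends to $D(T)$ as $\varepsilon\to0$. Hence $D_k\to D$. ∎

### B. Proof of Lemma 6

If $k\le k_0$, then $\mathbf X_{c,k}=\mathbf X_{c,k_1}$, and the claim follows from Lemma 4 and $D_k\le D$. Otherwise, replace $k_1$ by $\max\{k_1,k_0\}$, which does not change $F(c,k_1)$. We then have $k_0\le k_1\le k\le\mu$. Lemma 4 covers $T\le1$, so it remains to treat $T\ge1$.

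For $j\in[k_0,\mu]$, let
$$L(j)=b(\eta_j)-b^\circ(j).$$
This is the delay of $\mathbf X_{c,j}$ on the circle of radius $j$, relative to the known-time optimal trajectory. We first show that $L$ is nonincreasing.

Before its departure time, $\mathbf X_{c,j}$ uses headings $\psi(t)\in[\alpha,\eta_j]$. Consequently,
$$j=h(\eta_j)=\cos\gamma(\eta_j)+\int_0^{\tau(\eta_j)}v(\psi(t))\sin\big(\gamma(\eta_j)-\gamma(\psi(t))\big)\,dt\ \ge\ \cos\gamma(\eta_j).$$
Thus $\eta_j\ge\chi_j$. Applying (6) to both families of departure points gives
$$L'(j)=K(\eta_j)-K(\chi_j)\le0$$
at all but finitely many $j$. Since $L$ is continuous and $L(\mu)=0$, it is nonincreasing and nonnegative. Therefore
$$\frac{L(k)}k\le\frac{L(k_1)}{k_1}=:\lambda. \tag{16}$$

Define
$$W(s)=\sqrt{1+v(\psi_2)^2\max\{s-A(\psi_2),0\}^2}.$$
For $j\in[k_0,\mu]$, the description of Phase III gives
$$\|\mathbf X_{c,j}(t)\|\ge jW\Big(\frac{t-b(\eta_j)}j\Big), \tag{17}$$
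with equality from the exit time onwards. Take $j=k_1$ and $t=b(\eta_{k_1})+k_1s$ with $s\ge A(\psi_2)$. Lemmas 4 and 3 give
$$k_1W(s)=\|\mathbf X_{c,k_1}(t)\|\ge cD(t)\ge ck_1U(s+\lambda).$$
To the left of $A(\psi_2)$, $W$ is constant and $U$ is nondecreasing. Hence $W(s)\ge cU(s+\lambda)$ for every real $s$. Combining this with (16), (17) and (9), we obtain, for $T\ge1$,
$$\|\mathbf X_{c,k}(T)\|\ge ckU\Big(\frac{T-b(\eta_k)}k+\lambda\Big)\ge ckU\Big(\frac{T-b^\circ(k)}k\Big)=cD_k(T).\qquad∎$$

### C. Proof of Theorem 2

Let $k=\sigma\mu$ and $c=c^*(k)$. We claim that $\chi_k\le\psi_1$. For $\sigma=1$, this holds because $\chi_k=\alpha$. For $k\ge4/5$, (4) gives $\cos(\psi-\gamma)=\cos\gamma/\mu\ge\cos\gamma$, so $\psi\le2\gamma(\psi)$. Since $c<4/5\le k$, it follows that $\chi_k\le2\cos^{-1}k\le\psi_1$.

If $\psi_2\le\chi_k$, then $\mathbf X_{c,k}$ would have the constant heading $\psi_2$, and (12) would give $F>0$. Hence $\chi_k<\psi_2$ and $\eta_k=\chi_k$. By Lemma 3, $\mathbf X_{c,k}$ is optimal for the time $T^*\ge1$ in (13), so $D_k(T^*)=cD_+(T^*)$. For every $T\ge1$, we also have $D_k(T)\ge\|\mathbf X_{c,k}(T)\|\ge cD_+(T)$. This proves (15). For $\sigma=1$, substitute $b^\circ(\mu)=1$ and $T=1+\mu s$.

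Now let $k\to1$, which forces $\mu\to1$, and put $\Lambda=\ln\frac1{1-k}$. Parametrize the optimal trajectories of Lemma 3 by the exit bearing $\gamma\in[\cos^{-1}k,\pi/2)$. By (4),
$$v=\sin\gamma+\sqrt{\sin^2\gamma-\sin^2\alpha}.$$
Thus $2\sin\gamma-\sin\alpha\le v\le2\sin\gamma$, and
$$0\le\frac1v-\frac1{2\sin\gamma}\le\frac{\sin\alpha}{2\sin^2\gamma}.$$
The last expression has integral at most $1/2$ over $[\alpha,\pi/2]$. The initial straight segment lasts $(\sin\gamma/v)(\chi_k)\le1$, and $\tan^2(\tfrac12\cos^{-1}k)=(1-k)/(1+k)$. The exit time is therefore
$$t_{\rm exit}=\frac{k\Lambda}{4}+\frac k2\ln\tan\frac\gamma2+O(1),$$
with an absolute error bound.

The corresponding final time is $T=t_{\rm exit}+kG/v$, and $D_k(T)=k\mu/\cos\gamma$. Hence
$$\frac{D_+(T)}{D_k(T)}=\frac{\cos\gamma}{k\mu}\big((1+\mu)t_{\rm exit}-1\big)+\frac{(1+\mu)(\mu-\cos\psi)}{v^2}.$$
The last term lies in $[0,1]$, because $v^2-(1+\mu)(\mu-\cos\psi)=(1-\mu)(1+\cos\psi)$.

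Since $\ln\tan(\gamma/2)\le0$, the whole expression is at most $(\tfrac12+o(1))\Lambda$, uniformly in $\gamma$. For each fixed $\gamma\in(0,\pi/2)$, it equals $(\tfrac12\cos\gamma+o(1))\Lambda$. Taking $\gamma$ arbitrarily small and using (15) gives $1/C(\mu,\sigma)=(\tfrac12+o(1))\Lambda$. ∎
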